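# Cube-root and square-root laws for the weak-signal capacity of a threshold neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far noise memory can raise the capacity per vanishing peak stimulus power of a McCulloch–Pitts neuron, when the Gaussian noise is a finite sum of damped oscillations with a common correlation time $\tau$. For all frequencies the capacity is at least of order $\tau^{1/3}$. This bound is attained, up to a constant, for almost every choice of two or more frequencies. For arbitrary frequencies we find the capacity up to a power of $\ln\tau$. If the baseline stimulus differs from the threshold, the capacity divided by $\sqrt\tau$ tends to a fixed multiple of $q^{-1/2}$ when the frequencies are rational with least common denominator $q$, and to zero otherwise. For AR(1) noise it then follows that correlations near $+1$ give asymptotically $\sqrt2$ times the capacity of equally strong negative ones, and that the pairwise-likelihood estimate of Kostal and Lansky is too large by an unbounded factor.

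---

Sensory neurons often work with stimuli much weaker than their noise, and the noisy threshold unit is a standard model of this situation [1]. The information carried by a weak signal is governed by Fisher information (FI), both in memoryless channels [2] and in channels with memory [3–5]. Kostal and Lansky [3] applied this relation to the McCulloch–Pitts (MP) neuron with Gaussian AR(1) noise. The exact likelihood is intractable, so they used a pairwise approximation. They found numerically that memory raises the capacity, and that positive correlations raise it more than negative ones. Without the threshold, the capacity per vanishing power diverges as $1/(1-|\varrho|)$ for either sign of the correlation $\varrho$ [4]. With it, gains from correlated noise have been shown through lower bounds [6, 7]. Related estimation problems are the tracking of a slow parameter from one-bit data [8] and the one-bit sampling of a deterministic tone, where the accuracy is sensitive to the frequency [9]. To our knowledge, the true growth of the capacity with the memory has not been determined, even for AR(1) noise.

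In this paper we determine that growth for finite sums of equally damped oscillations, a class that contains the noise of Ref. [3]. The results are a two-sided estimate for all frequencies, Eq. (18), a sharp cube-root law for almost all choices of two or more frequencies, Eq. (21), and an exact limit for a baseline away from the threshold, Eq. (27). The asymmetry observed in Ref. [3] turns out to reflect two values of a function that jumps at every rational frequency. The lower bound borrows the one-inclusion graph of Haussler, Littlestone and Warmuth [10], and the balance between sample size and drift from the theory of learning drifting concepts [11]. The upper bounds use the familiar device of giving the decoder side information, which we choose adaptively.

Time is discrete throughout, and there is no feedback. The response is

$$R_t=\mathbb 1\{\theta_t+X_t>a\},\qquad |\theta_t-\theta_0|\le\Delta. \tag{1}$$

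The noise $X$ is stationary, centered and Gaussian, with variance $\sigma^2$ and serial correlations

$$\varrho_k=e^{-|k|/(2\tau)}\sum_{j=1}^d w_j\cos(2\pi\nu_jk), \tag{2}$$

where $w_j>0$, $\sum_jw_j=1$ and $\tau\ge2$. AR(1) noise is the case $d=1$, with $\nu=0$ for positive and $\nu=1/2$ for negative correlation. We put $u=(a-\theta_0)/\sigma$ and use units in which $\theta_0=0$ and $\sigma=1$. In the original units every capacity per power acquires a factor $\sigma^{-2}$.

We write $\phi,\Phi$ for the standard Gaussian density and distribution function. Positive constants $c,C$ may change from line to line and depend only on $d$, $w$ and $u$, unless stated otherwise. The sign $\asymp$ means equality up to such constants.

Let $Z(t)\in\mathbb R^{2d}$, $t\in\mathbb R$, have independent Ornstein–Uhlenbeck coordinates with covariance $e^{-|t|/(2\tau)}$. The noise can be represented as

$$X_t=\mathbf e_t\cdot Z(t),\qquad \mathbf e_t=\big(\sqrt{w_j}\cos2\pi\nu_jt,\ \sqrt{w_j}\sin2\pi\nu_jt\big)_{j\le d}, \tag{3}$$

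and each $\mathbf e_t$ is a unit vector.

Let $\mathcal I_n(\Delta)$ be the largest mutual information, in nats, between $n$ stimuli and their responses. Independent stimuli on consecutive blocks carry at least the sum of their separate informations. Hence $\mathcal I_n$ is superadditive, and the capacity is $\mathcal C(\Delta)=\lim_n\mathcal I_n/n=\sup_n\mathcal I_n/n$.

Let $\mathbf J_n$ be the FI matrix of $n$ responses at zero stimulus, and let $Q_n$ be the maximum of $\theta^{\mathsf T}\mathbf J_n\theta$ over $[-1,1]^n$. For fixed $n$ all response probabilities are positive and smooth. The mutual information is therefore $\frac12\operatorname{tr}(\mathbf J_n\operatorname{Cov}\Theta)+o(\Delta^2)$, uniformly in the law of the stimulus $\Theta$ [3]. Two equiprobable opposite stimuli maximize the leading term, so $\mathcal I_n/\Delta^2\to Q_n/2$, and

$$\lim_n\frac{Q_n}{2n}=\sup_n\frac{Q_n}{2n}\le\liminf_{\Delta\to0}\frac{\mathcal C(\Delta)}{\Delta^2}\le\limsup_{\Delta\to0}\frac{\mathcal C(\Delta)}{\Delta^2}. \tag{4}$$

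The left end is the quantity studied in Ref. [3]. We bound the left end from below and the right end from above. In all results, $\bar{\mathcal C}$ may thus denote any member of Eq. (4).

The scale that will govern $\bar{\mathcal C}$ is

$$M=\max\{\tau^{1/3},(1-\varrho_*)^{-1/2}\},\qquad \varrho_*=\sup_{k\ge1}\varrho_k. \tag{5}$$

Write $\|k\nu\|$ for the maximum-norm distance from $k\nu$ to $\mathbb Z^d$. With $\lambda=e^{-k/(2\tau)}$ we have $1-\varrho_k=1-\lambda+2\lambda\sum_jw_j\sin^2(\pi\nu_jk)$. Consequently, for $k\ge1$,

$$c\big[\|k\nu\|^2+\min(1,k/\tau)\big]\le1-\varrho_k\le2\pi^2\|k\nu\|^2+\frac k{2\tau}. \tag{6}$$

We begin with the lower bound. Let $\hat R_t$ be the best guess of $R_t$ from the other $n-1$ responses at zero stimulus, and let $\mathrm{err}_t$ be its error probability. The law of $\hat R_t$ does not depend on $\theta_t$, so the derivative of $\mathbb E(R_t-\hat R_t)$ in $\theta_t$ is $\phi(u)$. The Cauchy–Schwarz inequality gives

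$$[\mathbf J_n]_{tt}\ge\phi(u)^2/\mathrm{err}_t. \tag{7}$$

Averaging over independent signs $\theta_t$ also shows that $Q_n\ge\operatorname{tr}\mathbf J_n$.

For a standard Gaussian pair $X,X'$ with correlation $\varrho$, the derivative of $\Pr\{X>u,X'>u\}$ in $\varrho$ is the joint density at $(u,u)$, which is at most $1/(2\pi\sqrt{1-\varrho^2})$. Integrating from $\varrho$ to $1$, we get

$$\Pr\{u\text{ lies between }X\text{ and }X'\}\le\frac{\arccos\varrho}{\pi}\le\sqrt{\frac{1-\varrho}2}. \tag{8}$$

In a block of length $2k$, each response can be guessed by copying the one at distance $k$. Equations (7) and (8) then give $\operatorname{tr}\mathbf J_{2k}\ge ck(1-\varrho_k)^{-1/2}$.

To obtain the cube root we use many responses at once. Take $n=\lceil\tau^{1/3}\rceil$. Let $H\subset\{0,1\}^n$ consist of the patterns $(\mathbb 1\{\mathbf e_t\cdot z>u\})_{t\le n}$ of the points $z$ lying on none of the hyperplanes $\mathbf e_t\cdot z=u$. Let $h(\mathbf r)$ be the Hamming distance from $\mathbf r$ to $H$. Comparing $\mathbf R$ with the pattern of $Z(0)$ by Eq. (8), we find

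$$\mathbb Eh(\mathbf R)\le n\sqrt{n/(4\tau)}\le C.$$

The VC dimension of a set of patterns is the largest number of coordinates on which it takes all possible values. Any $m$ hyperplanes cut $\mathbb R^{2d}$ into at most $(m+1)^{2d}$ regions. The VC dimension $m$ of $\{h\le k\}$ therefore satisfies

$$2^m\le(m+1)^{2d}\sum_{i\le k}\binom mi\le(m+1)^{2d}\,2^k(3/2)^m,$$

so $m\le C(k+1)$.

We use the fact that a set $A\subset\{0,1\}^n$ of VC dimension at most $m$ spans at most $m|A|$ edges of the cube [10]. Let $P$ be the law of $\mathbf R$. The total error $\sum_t\mathrm{err}_t$ is the sum of $\min\{P(\mathbf r),P(\mathbf r')\}$ over all edges $\mathbf r\mathbf r'$. Every edge lies in some layer $H_k=\{k\le h\le k+1\}$. Applying the edge bound to $H_k\cap\{P>x\}$ and integrating over $x>0$ gives

$$\sum_t\mathrm{err}_t\le C\sum_{k\ge0}(k+2)P(H_k)\le C\big[1+\mathbb Eh(\mathbf R)\big]\le C.$$

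By Eq. (7) and convexity, $\operatorname{tr}\mathbf J_n\ge cn^2$. Together, the two choices of block give

$$\bar{\mathcal C}\ge\sup_n\frac{\operatorname{tr}\mathbf J_n}{2n}\ge cM. \tag{9}$$

Next we prepare the upper bounds, in which the decoder is told $Z$ at certain half-integer times. Let $I$ be an interval with half-integer ends and length $|I|\le\tau$. For an integer instant $t\in I$, let $m_t^I$ and $s_t^I$ be the mean and standard deviation of $X_t$ given the two end values of $Z$. If $x,y$ are the distances from $t$ to the ends, Gaussian conditioning gives

$$(s_t^I)^2=\frac2{\coth\frac x{2\tau}+\coth\frac y{2\tau}},\qquad \frac{\min(x,y)}{3\tau}\le(s_t^I)^2\le\frac{|I|}{4\tau}. \tag{10}$$

In particular $m_t^I$ has variance at least $3/4$, hence a bounded density.

Let $g$ be the score (the derivative of the log-likelihood) of the single response $R_t$ given the end values. For $\beta=2$ or $5/2$, the conditional mean of $|g|^\beta$ is

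$$(s_t^I)^{-\beta}j_\beta\Big(\frac{m_t^I-u}{s_t^I}\Big),\qquad j_\beta=\phi^\beta\big[\Phi^{1-\beta}+(1-\Phi)^{1-\beta}\big].$$

The function $j_\beta$ is integrable. With Eq. (10) this yields

$$\mathbb E|g|^\beta\le C(s_t^I)^{1-\beta},\qquad \sum_{t\in I}(s_t^I)^{1-\beta}\le C|I|\,(\tau/|I|)^{(\beta-1)/2}.$$

Consider a block $t=1,\dots,L$ and a direction $\theta\in[-1,1]^L$. Let $\mathcal F$ denote the values of $Z$ at $\frac12,\frac32,\dots,L+\frac12$. Given $\mathcal F$, the $X_t$ are independent with variance $s^2=\tanh\frac1{4\tau}$. The variable

$$\xi=s^{-2}\sum_t\theta_t\big(X_t-\mathbb E[X_t|\mathcal F]\big)$$

is Gaussian, independent of $\mathcal F$, and has variance at most $6L\tau$. Let $U$ be any function of $\mathcal F$ and the responses. Its likelihood ratio between the stimuli $\Delta\theta$ and $0$ is $\mathbb E[\exp(\Delta\xi-\Delta^2\mathbb E\xi^2/2)|U]$. Its score is thus $\mathbb E[\xi|U]$, and its FI in the direction $\theta$ is

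$$\mathcal J(U)=\|\mathbb E[\xi|U]\|_2^2.$$

The ratio equals $1+\Delta\mathbb E[\xi|U]$ up to $O(\Delta^2)$ in $L^3$. Since $|x\ln x-(x-1)-(x-1)^2/2|\le|x-1|^3$, the Kullback–Leibler divergence between the two laws of $U$ is $\Delta^2\mathcal J(U)/2+O(\Delta^3)$, uniformly in $\theta$ for fixed $L$ and $\tau$.

Now reveal, in each successive block, a function $S$ of $\mathcal F$ that includes both end values. Mutual information is at most the largest divergence of the augmented output from its law at zero stimulus. The end values do not depend on the stimulus, and given them the blocks are independent by the Markov property. The divergence is therefore a sum over blocks, and

$$\bar{\mathcal C}\le\frac1{2L}\max_\theta\mathcal J(S,\mathbf R). \tag{11}$$

For $L=1$ this already gives $\bar{\mathcal C}\le C/s\le C\sqrt\tau$.

We also need a way to discard responses that are almost predictable. Suppose that $V$ is a function of $U$. Suppose also that $U$ coincides with a function of $V$ on an event $G$, determined by $U$, with $\Pr(G^c)\le\delta$. Then for every random variable $\zeta$, and for $2\le p<p'$ and $0<\eta\le\frac12$,

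$$\|\mathbb E[\zeta|U]\|_p\le\frac{\|\mathbb E[\zeta|V]\|_p}{1-\eta}+3\Big(\frac{2\delta}\eta\Big)^{1/p-1/p'}\|\zeta\|_{p'}. \tag{12}$$

Indeed, $\mathcal B=G^c\cup\{\Pr(G^c|V)>\eta\}$ has probability at most $2\delta/\eta$. On $\mathcal B$ we have $\mathbb E[\zeta|U]=\mathbb E[\zeta\mathbb 1_{\mathcal B}|U]$. Off $\mathcal B$,

$$\mathbb E[\zeta|U]=\frac{\mathbb E[\zeta|V]-\mathbb E[\zeta\mathbb 1_{G^c}|V]}{\Pr(G|V)},$$

and the denominator is at least $1-\eta$. The two error terms have total norm at most $3\|\zeta\mathbb 1_{\mathcal B}\|_p$, and Hölder's inequality completes the proof.

We now show that Eq. (9) is nearly exact. If $M^2>\tau/8$, the bound $C\sqrt\tau$ suffices. Otherwise let $L$ be the largest power of two not exceeding $\tau/(8M^2)$. Then $\sqrt{\tau/L}\asymp M$ and $L\le\tau^{1/3}\le M\le\sqrt\tau$.

Put $D_k=\sqrt{1-\varrho_k^2}$. The covariance determinant of $(X_0,X_k,X_{2k})$ is $(1-\varrho_{2k})(1+\varrho_{2k}-2\varrho_k^2)\ge0$, so

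$$2D_k^2\ge1-\varrho_{2k}\ge M^{-2}. \tag{13}$$

We claim that, for $\ell\le L$,

$$\Lambda(\ell):=\sum_{k=1}^\ell\frac1{D_k}\le C\sum_{k=1}^{2\ell}\frac1{\|k\nu\|}\le CM\ln\tau. \tag{14}$$

The first inequality follows from Eqs. (6) and (13). For the second we use a gap argument. By Eq. (6), $\|k\nu\|\ge1/(5M)$ for $1\le k\le2L$. List in increasing order the integers $i\in[0,2L]$ with $\|i\nu\|\le\varepsilon$. Attach to each its residue, which is $i\nu$ minus a nearest integer point. A gap of length $k$ between neighbors changes the residue by a vector $x\equiv k\nu \pmod{\mathbb Z^d}$, with $1/(5M)\le|x|\le2\varepsilon$ in the maximum norm.

Let $(k_1,x_1)$ belong to the shortest gap. If $k_1>1/(4\varepsilon)$, there are at most $8\varepsilon L$ gaps. Otherwise consider, for each gap, the integer vector $k_1x-kx_1$. When it is nonzero, $k|x_1|\ge\frac12$, and this happens for at most $4L|x_1|$ gaps. When it is zero, $x=(k/k_1)x_1$ with $k/k_1\ge1$, and this happens at most $2\varepsilon/|x_1|$ times in succession. The list then has at most

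$$(4L|x_1|+1)\frac{4\varepsilon}{|x_1|}\le36\,\varepsilon M$$

members. In either case it has at most $36\varepsilon M$ nonzero members. Summing over dyadic $\varepsilon$ between $1/(5M)$ and $1$ proves Eq. (14).

The quantity $\Lambda$ controls how often two instants are near the threshold together. For $t\ne t'$, and intervals $I\ni t$, $I'\ni t'$ of length at most $L$,

$$\text{the density of }(m_t^I,m_{t'}^{I'})\text{ is at most }\frac1{\pi D_{|t-t'|}}. \tag{15}$$

To see this, note that $X_t$ and $X_{t'}$ span a parallelogram of area $D_{|t-t'|}$ in $L^2$. By Eqs. (10) and (13), passing to the conditional means moves each side by at most $\sqrt{L/(4\tau)}\le D_{|t-t'|}/4$. All sides have length at most one, so at least half the area remains. This area is the square root of the covariance determinant.

The side information is defined as follows. Fix $K\ge1$, and call $t$ *near in* $I$ if $|m_t^I-u|\le K\sqrt{|I|/\tau}$. Start from $[\frac12,L+\frac12]$, with $Z$ revealed at its ends. Whenever an interval contains two or more near instants, bisect it and reveal $Z$ at the midpoint. Let $S_K$ record all revealed times and values.

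The event that a particular partition results depends only on the values at its own division points. Given $S_K$, the final intervals therefore carry independent Ornstein–Uhlenbeck bridges. Each contains at most one near instant, which we call *active*.

Put $U_K=(S_K,\mathbf R)$, and let $V_K$ consist of $S_K$ and the active responses. Then $V_K$ determines $U_K$ on the event $G_K$ that every inactive response equals $\mathbb 1\{m_t^I>u\}$, where $I$ is its final interval. A union bound over all dyadic intervals gives

$$\Pr(G_K^c)\le C\sum_I|I|\int_{K\sqrt{|I|/\tau}}^\infty e^{-2x^2\tau/|I|}\,dx\le CL\sqrt{L/\tau}\,e^{-2K^2}\le Ce^{-2K^2}. \tag{16}$$

The score of $V_K$ is $\sum_tg_t$, where $g_t$ is $\theta_t$ times the single-response score if $t$ is active, and zero otherwise. Given $S_K$, the $g_t$ are independent and centered. For $\beta=2$ or $5/2$,

$$\sum_t\mathbb E|g_t|^\beta\le CL\Big(\frac\tau L\Big)^{\frac{\beta-1}2}+CKL\sum_{\ell\le L}\Lambda(\ell)\Big(\frac\tau\ell\Big)^{\frac{\beta-2}2}, \tag{17}$$

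where $\ell$ runs over powers of two. The first term covers the case of no bisection. Otherwise the final interval $I$ of $t$ has a parent $I'$ of some length $\ell$, in which some $t'\ne t$ is near. Integrate $(s_t^I)^{-\beta}j_\beta((m_t^I-u)/s_t^I)$ over this last event by Eq. (15), and sum over $t'$. The result is at most $CK\sqrt{\ell/\tau}\,\Lambda(\ell)(s_t^I)^{1-\beta}$. Summation over $t$ and $\ell$ gives the second term.

Take $\beta=2$ and $K=2\sqrt{\ln\tau}$. Equations (14) and (17) give $\mathcal J(V_K)\le CLM(\ln\tau)^{5/2}$. In Eq. (12), with $\zeta=\xi$, $p=2$, $p'=4$ and $\eta=\frac12$, the error is at most $C\tau^{-2}\sqrt{L\tau}\le C$. The same bound therefore holds for $\mathcal J(U_K)$. Equations (9) and (11) now give the first main result.

*For the noise (2), with any frequencies and any $\tau\ge2$,*

$$cM\le\bar{\mathcal C}\le CM(\ln\tau)^{5/2}, \tag{18}$$

*where $M$ is given by Eq. (5) and the constants depend only on $d$, $w$ and $u$.*

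The logarithm can be removed when

$$\sum_{k=1}^n\frac1{\|k\nu\|}=O(n)\qquad(n\to\infty). \tag{19}$$

For $d\ge2$ this holds for almost every $\nu$. Indeed, for almost every $\nu$ the first $n$ points $k\nu$ mod $1$ have discrepancy $O(n^{-1}\ln^{d+2}n)$ with respect to boxes [12]. At most $(2\varepsilon)^dn+O(n^{1/8})$ of them then satisfy $\|k\nu\|\le\varepsilon$. The Borel–Cantelli lemma also gives $\|k\nu\|\ge c_\nu k^{-3/4}$ almost everywhere. Summing over dyadic $\varepsilon$ yields Eq. (19).

Assume Eq. (19), and let the constants depend on $\nu$ until Eq. (21). Then $\|k\nu\|\ge c/k$, so Eq. (6) gives $M\asymp\tau^{1/3}$. For large $\tau$ we have $L\asymp\tau^{1/3}$ and $\Lambda(\ell)\le C\ell$. Equation (17) becomes

$$\sum_t\mathbb E|g_t|^{5/2}\le CKL^{5/2}.$$

Let $N_\ell$ count the instants that are near in their dyadic interval of length $\ell$, whether or not the bisection reaches that interval. By Eq. (15),

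$$\mathbb EN_\ell^2\le CKL\sqrt{\ell/\tau}+CK^2L\Lambda(L)\,\ell/\tau\le CK^2\sqrt{\ell/L}.$$

The number $N\le\sum_\ell N_\ell$ of active instants thus satisfies $\|N\|_2\le CK$. For independent centered variables, the Marcinkiewicz–Zygmund inequality bounds $\|\sum g_t\|_p$ by $C_p\|(\sum g_t^2)^{1/2}\|_p$. We apply it given $S_K$, and then use Hölder's inequality twice:

$$\|\mathbb E[\xi|V_K]\|_{20/9}\le C\,\|N^{1/10}\|_{20}\,\Big\|\Big(\sum_t|g_t|^{5/2}\Big)^{2/5}\Big\|_{5/2}\le C\sqrt K\,L. \tag{20}$$

We now pass from large $K$ to a fixed $K$ in stages. For $i\ge1$, put $K_i=2^i$, $1/p_i=9/20+1/(20i)$ and $\xi_i=\mathbb E[\xi|U_{K_i}]$. Raising $K$ only adds bisections, so $U_{K_i}$ is a function of $U_{K_{i+1}}$. Apply Eq. (12) with $\zeta=\xi_{i+1}$ and $\eta=\frac12$. By Eqs. (16) and (20),

$$\|\xi_i\|_{p_i}\le C2^{i/2}L+\gamma_i\|\xi_{i+1}\|_{p_{i+1}},\qquad \gamma_i=3\big(Ce^{-2\cdot4^i}\big)^{1/[20i(i+1)]}.$$

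Here $\gamma_i\to0$ independently of $\tau$, and all the norms are at most $\|\xi\|_3<\infty$. Iteration gives

$$\|\xi_1\|_2\le CL\sum_{i\ge1}2^{i/2}\gamma_1\cdots\gamma_{i-1}\le CL.$$

By Eq. (11), $\bar{\mathcal C}\le CL$. Bounded values of $\tau$ are covered by Eq. (18), and we have the second main result.

*If the frequencies satisfy Eq. (19), as almost all do when $d\ge2$, then*

$$c\,\tau^{1/3}\le\bar{\mathcal C}\le C_\nu\,\tau^{1/3}\qquad(\tau\ge2), \tag{21}$$

*with constants independent of $\tau$.* The general lower bound $\tau^{1/3}$ therefore cannot be improved by any unbounded factor.

In the following we find the exact limit on the scale $\sqrt\tau$. Close to the threshold the noise resembles Brownian motion, so we study that case first. Fix $n$ and $0<\alpha<1$. Let $Y$ be a standard Brownian motion on $[1-\alpha,n+1-\alpha]$, with end values $y=(y_0,y_1)$, where $y_0$ is distributed by Lebesgue measure. The responses are $r_i=\mathbb 1\{Y(i)+\theta_i>0\}$, $i=1,\dots,n$.

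Let $f_{\mathbf r}(y)$ be the joint density of $y$ and the pattern $\mathbf r$. For nonconstant $\mathbf r$, its integral $p_{\mathbf r}$ is finite and does not depend on $\alpha$. With a prime for the derivative at zero stimulus in the direction $\theta\in[-1,1]^n$, define

$$F_n^-(\theta)=\sum_{\mathbf r\text{ nonconstant}}\frac{(p_{\mathbf r}')^2}{p_{\mathbf r}},\qquad F_n^+(\theta)=\sum_{\mathbf r}\int\frac{(f_{\mathbf r}')^2}{f_{\mathbf r}}\,dy,\qquad \kappa=\sup_{n,\theta}\frac{F_n^-(\theta)}{2n}. \tag{22}$$

Given $y$, the unthresholded samples have a Gaussian score with variance

$$v(\theta)=\frac{\theta_1^2}\alpha+\sum_{i<n}(\theta_{i+1}-\theta_i)^2+\frac{\theta_n^2}{1-\alpha}.$$

The bridge meets zero with probability $\exp[-2(y_0y_1)_+/n]$, and otherwise the pattern is known. By Eq. (12), with constant $V$, $p=2$ and $p'=4$, the conditional FI is at most $Cv(\theta)\exp[-(y_0y_1)_+/n]$. Integrating against the density $n^{-1/2}\phi((y_1-y_0)/\sqrt n)$ gives $F_n^+(\theta)\le Cv(\theta)\sqrt n$. For the constant direction $\mathbf 1$, in particular,

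$$F_n^+(\mathbf 1)\le C_\alpha\sqrt n. \tag{23}$$

The key point is that this small quantity bounds the value of the end points in every direction:

$$F_n^+(\theta)\le F_n^-(\theta)+F_n^+(\mathbf 1). \tag{24}$$

We prove this pattern by pattern. If $\mathbf r$ is constant, all derivatives $\partial f_{\mathbf r}/\partial\theta_i$ have the same sign, so its term is largest for $\theta=\mathbf 1$.

For nonconstant $\mathbf r$, regard $f=f_{\mathbf r}$ as a function of $y$ and of the thresholds $b_i$, which are the negatives of the stimuli. It is an integral of a product of Gaussian kernels and step functions, each a log-concave function of the difference of two variables. Each factor thus satisfies $F(x\vee x')F(x\wedge x')\ge F(x)F(x')$, with coordinatewise maximum and minimum. This property is preserved by products and by integrating out variables [13]. Hence all mixed second derivatives of $\Psi=\ln f$ in $(y,b)$ are nonnegative.

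At $b=0$, put $A_j=\sum_i\partial_{y_j}\partial_{b_i}\Psi\ge0$ and $B=\partial_{y_0}\partial_{y_1}\Psi\ge0$. A common shift of all $y_j$ and $b_i$ leaves $\Psi$ unchanged, so

$$-\nabla_y^2\Psi=\begin{pmatrix}A_0+B&-B\\-B&A_1+B\end{pmatrix}\succeq\begin{pmatrix}A_0&0\\0&A_1\end{pmatrix}.$$

The score $g=f'/f=-\sum_i\theta_i\partial_{b_i}\Psi$ satisfies $|\partial_{y_j}g|\le A_j$.

The Brascamp–Lieb inequality [14] states that, for a probability density proportional to $e^{-W}$ with positive definite Hessian, $\operatorname{Var}g\le\mathbb E[\nabla g^{\mathsf T}(\nabla^2W)^{-1}\nabla g]$. Apply it with $W=-\Psi+\varepsilon(y_0^2+y_1^2)$ and let $\varepsilon\to0$. This gives

$$\int\frac{(f')^2}f\,dy-\frac{(p_{\mathbf r}')^2}{p_{\mathbf r}}\le\int(A_0+A_1)f\,dy.$$

With $T=\partial_{y_0}+\partial_{y_1}$, we have $(A_0+A_1)f=-fT^2\Psi=(Tf)^2/f-T^2f$. The last term integrates to zero, because $f$ is the convolution of an integrable function with a Gaussian density. By shift invariance, $Tf$ is the derivative of $f$ in the stimulus direction $\mathbf 1$. This proves Eq. (24).

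We transfer these quantities to a scalar Ornstein–Uhlenbeck noise with covariance $e^{-|t|/(2\tau')}$, on the same interval and with the same sampling times. As $\tau'\to\infty$ with $n,\alpha$ fixed,

$$\frac{\mathcal J(\text{end values},\mathbf R)}{\sqrt{\tau'}}\to\phi(u)F_n^+(\theta),\qquad \liminf\frac{\mathcal J(\mathbf R)}{\sqrt{\tau'}}\ge\phi(u)F_n^-(\theta). \tag{25}$$

To verify this, put $Y=\sqrt{\tau'}(X-u)$ and rescale the stimulus by $\sqrt{\tau'}$, which divides FI by $\tau'$. The density of $y_0$ is $\phi(u+y_0/\sqrt{\tau'})/\sqrt{\tau'}$. The value $y_1$ is determined by $y_0$ and an independent standard Gaussian innovation $\omega$. Given $(y_0,\omega)$, the mean and covariance of the samples converge to those of the Brownian bridge. The means have the form $\lambda_iy_0+O(1+|\omega|)$ with $\lambda_i\to1$.

The conditional FI, the probabilities of nonconstant patterns, and their derivatives therefore converge pointwise. By Gaussian tails and Eq. (12), all are bounded by $C\exp[-c(|y_0|-C-C|\omega|)_+^2]$, with constants that may depend on $n$ and $\alpha$. This bound is integrable against $\phi(\omega)\,d\omega\,dy_0$. Dominated convergence gives Eq. (25), where in the second relation the constant patterns are dropped. The first limit is uniform in $\theta$, since both sides are quadratic forms.

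Return to the noise (2), with $u\ne0$ and $\nu$ fixed. Divide a block of fixed length $L$ into classes of instants with equal $\mathbf e_t$. Let $\mathbf R^l$ be the responses in class $l$, and let $S$ be the two end values. As $\tau\to\infty$, uniformly in $\theta$,

$$\mathcal J(S,\mathbf R)\le\sum_l\mathcal J(S,\mathbf R^l)+O(\ln\tau). \tag{26}$$

Indeed, take $K=2\sqrt{\ln\tau}$, and let $V$ consist of $S$ and the responses at instants that are near in the whole block. The other responses are predictable except with probability $O(\tau^{-8})$. Equation (12), with $p=2$, $p'=4$ and $\eta=1/\tau$, gives $\mathcal J(S,\mathbf R)\le\mathcal J(V)+O(1)$.

If all near instants lie in one class, the FI of $V$ given $S$ is at most that of this class. Otherwise it is at most $6L\tau$, and this case has probability $O(K^2/\tau)$. For if $\mathbf e_t\ne\pm\mathbf e_{t'}$, the two conditional means have a bounded joint density. If $\mathbf e_t=-\mathbf e_{t'}$, their sum has variance $O(1/\tau)$ but would have to be close to $2u\ne0$. This proves Eq. (26).

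If some $\nu_j$ is irrational, every class is a single instant, and the sum in Eq. (26) is at most $C\sqrt{L\tau}$. Equation (11) gives $\limsup\bar{\mathcal C}/\sqrt\tau\le C/\sqrt L$ for every $L$, so the limit is zero.

If the frequencies have least common denominator $q$, take $L=qn$. Class $l=1,\dots,q$ samples the scalar process $\mathbf e_l\cdot Z$, which is independent of the orthogonal components of $Z$. After dividing time by $q$, it is described by Eq. (25) with $\tau'=\tau/q$ and $\alpha=(l-\frac12)/q$. Equations (11) and (23)–(26) give

$$\limsup_{\tau\to\infty}\frac{\bar{\mathcal C}}{\sqrt\tau}\le\frac{\phi(u)}{\sqrt q}\Big(\kappa+\frac{C_q}{\sqrt n}\Big).$$

Conversely, place one direction $\theta\in[-1,1]^n$ on each class, with an independent random sign for each class. The cross terms average to zero, and discarding responses only lowers FI. Thus $Q_{qn}\ge\sum_l\mathcal J(\mathbf R^l)$, and Eq. (25) gives

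$$\liminf_{\tau\to\infty}\frac{\bar{\mathcal C}}{\sqrt\tau}\ge\frac{\phi(u)}{\sqrt q}\,\frac{F_n^-(\theta)}{2n}.$$

Optimizing both bounds gives the third main result.

*For the noise (2), with fixed weights and frequencies and with $u\ne0$,*

$$\lim_{\tau\to\infty}\frac{\bar{\mathcal C}}{\sqrt\tau}=\begin{cases}\kappa\,\phi(u)/\sqrt q,&\nu\in\mathbb Q^d\text{ with least common denominator }q,\\[2pt]0,&\nu\notin\mathbb Q^d.\end{cases} \tag{27}$$

*The constant $\kappa$ of Eq. (22) depends on no parameter of the model.*

The constant can be located to within ten percent:

$$1.648\ldots=\frac{\sqrt{\pi/8}}{(1-2^{3/2})\,\zeta(-\frac12)}\le\kappa\le\int_{-\infty}^\infty\frac{\phi^2}{\Phi(1-\Phi)}\,dx=1.806\ldots, \tag{28}$$

where $\zeta$ is now Riemann's function. The upper bound is Eq. (11) with $L=1$ and $s\sim1/(2\sqrt\tau)$.

For the lower bound, take $n$ even and $\theta_i=(-1)^i$. The alternating spike count $\Gamma=\sum_i(-1)^ir_i$ vanishes on constant patterns, and integration over $y_0$ gives $\sum\Gamma p_{\mathbf r}'=n$. The event $r_i\ne r_{i+k}$ has measure $\sqrt{2k/\pi}$, so

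$$\sum_{\mathbf r}\Gamma^2p_{\mathbf r}=\sqrt{2/\pi}\sum_{k=1}^{n-1}(n-k)(-1)^{k-1}\sqrt k.$$

The series $\sum(-1)^{k-1}\sqrt k$ has Cesàro sum $(1-2^{3/2})\zeta(-\frac12)$ [15]. The Cauchy–Schwarz inequality $F_n^-\ge n^2/\sum\Gamma^2p_{\mathbf r}$ gives the claim as $n\to\infty$.

We turn to the consequences of these results, starting with the AR(1) model of Ref. [3]. There $1-\varrho^2\sim1/\tau$, with $q=1$ for positive and $q=2$ for negative correlation. In the original units, for $u\ne0$,

$$\bar{\mathcal C}\sim\frac{\kappa\,\phi(u)}{\sigma^2\sqrt{1-\varrho^2}},\qquad \frac{\bar{\mathcal C}(\varrho)}{\bar{\mathcal C}(-\varrho)}\to\sqrt2\qquad(\varrho\to1). \tag{29}$$

This proves the reported asymmetry for strong memory and gives its size. The limiting curve still shows stochastic resonance, with its peak at $\sigma=|a-\theta_0|/\sqrt2$.

The magnitude predicted by the pairwise method does not survive. Its estimate is $\lim_n(2n)^{-1}\sum_{i,k}|\tilde J_{ik}|$, where an off-diagonal entry $\tilde J_{ik}$ is the FI entry of the pair $(R_i,R_k)$ alone [3]. For a pair with small correlation $\rho$, the Gaussian identity $\partial_\rho P=\partial_1\partial_2P$ gives

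$$\ln P=\ln P_1+\ln P_2+\rho\,(\partial_1\ln P_1)(\partial_2\ln P_2)+O(\rho^2),$$

where $P_1,P_2$ are the marginal probabilities. The entry is therefore $-j_2(u)^2\rho+O(\rho^2)$. Summing over the lags at which $|\varrho|^k$ is below a small constant shows that the estimate is at least $c\tau$. It exceeds the true value by a factor of at least $c\sqrt\tau$.

For irrational frequencies, Eq. (18) determines the growth exponents. Let $\nu\notin\mathbb Q^d$, and let $\mu$ be the supremum of the $\mu'$ for which $\|k\nu\|\le k^{-\mu'}$ infinitely often. Then

$$\liminf_{\tau\to\infty}\frac{\ln\bar{\mathcal C}}{\ln\tau}=\frac13,\qquad \limsup_{\tau\to\infty}\frac{\ln\bar{\mathcal C}}{\ln\tau}=\max\Big\{\frac13,\frac\mu{2\mu+1}\Big\}, \tag{30}$$

with the value $\frac12$ for $\mu=\infty$. Indeed, Eq. (6) gives $\sqrt{1-\varrho_*}\asymp\min_{k\ge1}(\|k\nu\|+\sqrt{k/\tau})$. For $\mu'>\mu$ we have $\|k\nu\|\ge c_{\nu,\mu'}k^{-\mu'}$, so this minimum is at least of order $\tau^{-\mu'/(2\mu'+1)}$. For $0<\mu'<\mu$ it is at most of that order at $\tau=k^{2\mu'+1}$, for infinitely many $k$. Finally, let $n$ be a continued-fraction denominator of an irrational $\nu_j$. Then $\|k\nu\|\ge1/(2n)$ for $1\le k<n$, so $M\asymp\tau^{1/3}$ at $\tau=n^3$.

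These results bear on how a neuron could exploit its memory. The lower bound (9) uses only the trace of the FI matrix, so it is achieved by stimuli with independent signs. For the noise (2), matching the stimulus correlations to the noise therefore gains at most a factor $C(\ln\tau)^{5/2}$. The gain stays bounded as $\tau$ grows for fixed rational frequencies, and also under Eq. (19). The power-law enhancement comes from the decoder, which learns the state of the noise from the other spikes. Under Eq. (19), blocks of about $\tau^{1/3}$ responses, far shorter than the correlation time, already supply the right order of information.

The limits of the analysis should be kept in mind. The amplitude tends to zero before $\tau$ grows, and the dependence on denominators relies on the regular clock of the MP model. We have not found the exact value of $\kappa$ or an exactly optimal stimulus, nor the best logarithmic factor in Eq. (18) for a single irrational frequency.
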